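\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,latexsym}
\usepackage[centertags]{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\Enum}{\mathbb{E}}
\newcommand{\Pnum}{\mathbb{P}}
\newcommand{\Nnum}{\mathbb{N}}
\newcommand{\Znum}{\mathbb{Z}}
\newcommand{\vep}{\varepsilon}
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\;}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{Range-Renewal Speed and Entropy for Ergodic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note characterizes the range-renewal speeds (expected numbers of distinct values) of
ergodic processes on a countable alphabet. If a speed is unbounded or strictly concave, the
supremum of the entropies of the ergodic processes having it is within one nat of the Shannon
entropy of its negative second differences. If it is strictly concave, every aperiodic ergodic
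system with entropy below this supremum (with any entropy, if the supremum is infinite) has a
generator with exactly that speed.
\end{abstract}

In \cite{CXY2} Chen, Xie and Ying use their strong law \cite{CXY1} to compare the number $R_n$
of distinct values among $n$ independent samples from $\pi$ with the Shannon entropy
$S(\pi)=-\sum_x \pi_x\log\pi_x$. They show that, almost surely and for every $\vep>0$,
\begin{equation}\label{eq:iid}
\frac{\log n}{n}R_n\to 0 \ \hbox{ if } S(\pi)<\infty, \qquad
\varlimsup_{n\to\infty}\frac{(\log n)^{1+\vep}}{n}R_n=\infty \ \hbox{ if } S(\pi)=\infty .
\end{equation}
For independent samples the speed $r_n=\Enum R_n$ even determines the entropy, by the identity
$S(\pi)=\sum_{n\ge1}(r_{n+1}-r_n)/n$ of \cite{Zh}. Suppose now that all the numbers $r_n$ are
known exactly, but that the source is only known to be ergodic. Which sequences can occur? How
large can the entropy be? Does the speed reveal anything else about the dynamics?

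A \emph{model} is a stationary process $X=(X_i)_{i\in\Znum}$ with values in
$\Nnum=\{1,2,\dots\}$. Its \emph{speed} is the sequence $\Enum R_n$, $n\ge0$, where
$R_n=\#\{X_1,\dots,X_n\}$. Its entropy is the Kolmogorov--Sinai entropy
$$
h(X)=\sup_m\lim_{n\to\infty}\frac1n H(X_1\wedge m,\dots,X_n\wedge m),
$$
which is $S(\pi)$ in the i.i.d.\ case. Logarithms are natural. A \emph{system} is an invertible
ergodic measure-preserving map $\theta$ of a non-atomic standard probability space. A model
\emph{over} $\theta$ is one of the form $X_i=X_0\circ\theta^i$. It is a \emph{generator} if it
generates the whole $\sigma$-algebra modulo null sets.

Call $r=(r_n)_{n\ge0}$ \emph{admissible} if it is concave, $r_0=0$, $r_1=1$, $r_n/n\to0$, and
$\kappa:=\lim r_n$ is an integer or $\infty$. Then
$$
q_n:=2r_n-r_{n-1}-r_{n+1},\qquad n\ge1,
$$
is a probability law on $\Nnum$ with mean $\kappa$. Strict concavity means that all $q_n$ are
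positive. It holds for every non-constant i.i.d.\ model, and for $r_n=n^\alpha$ with
$0<\alpha<1$. Put
\begin{gather*}
h^*(r):=\sup\{h(X): X \hbox{ is an ergodic model with speed } r\},\\
B(q):=S(q)+\sum_n(1-q_n)\log(1-q_n),\qquad \psi(t):=\frac{t\log(1/t)}{1-t}.
\end{gather*}
The function $\psi$ increases continuously from $\psi(0)=0$ to $\psi(1)=1$.

The speed of a stationary process is known to be concave and sublinear; see D\k{e}bowski's
survey \cite{De}, which also describes the much stronger sign conditions of the i.i.d.\ case.
The bound $h(X)\le S(q)$ is implicit in the interval coding of Elias \cite{El}. The condition on
$\kappa$ has a finite relative in the theory of juggling patterns \cite{Ha,BEGW}. Krieger's
theorem \cite{Kr} gives generators with a prescribed finite alphabet, and Grillenberger and
Krengel \cite{GK} prescribe the joint law of finitely many coordinates, hence finitely many
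values of $\Enum R_n$. Here all the values are prescribed, and the alphabet and the entropy may
be infinite.

\begin{thm}\label{thm:main}
{\rm(1)} A sequence is the speed of an ergodic model if and only if it is admissible.

\smallskip\noindent
{\rm(2)} Let $r$ be admissible. Then
\begin{equation}\label{eq:upper}
h^*(r)\le S(q)-1+\sum_n q_n\psi(q_n)\le S(q).
\end{equation}
If $r$ is unbounded or strictly concave, then also
\begin{equation}\label{eq:lower}
h^*(r)\ge B(q)\ge S(q)-1.
\end{equation}
An ergodic model with speed $r$ and infinite entropy exists if and only if $S(q)=\infty$.

\smallskip\noindent
{\rm(3)} Let $r$ be admissible and strictly concave. Every system with entropy
$h(\theta)<h^*(r)$ has a generator with $\Enum R_n=r_n$ for all $n$. If $S(q)=\infty$, then
every system, of finite or infinite entropy, has such a generator.
\end{thm}

No system with $h(\theta)>h^*(r)$ has such a generator. So, apart from the borderline case
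$h(\theta)=h^*(r)<\infty$, a strictly concave speed restricts the isomorphism class of the
source only through a bound on its entropy. The constant $1$ in (\ref{eq:lower}) is best
possible, since the sum in (\ref{eq:upper}) is at most $\psi(\max_n q_n)$.

\medskip
\noindent\textit{Proof}. \;
We write $[n]=\{1,\dots,n\}$, and inequalities between laws are coordinatewise. Besides textbook
ergodic theory we use three results.
\begin{itemize}
\item[(G)] Gurvits' form \cite{Gu} of Schrijver's inequality \cite{Sc}. If $A$ is a nonnegative
square matrix, and $Q$ is doubly stochastic and vanishes wherever $A$ does, then
$$
\log\per A\ge\sum_{i,j}\Bigl[Q_{ij}\log\frac{A_{ij}}{Q_{ij}}+(1-Q_{ij})\log(1-Q_{ij})\Bigr].
$$
\item[(T)] The tower theorem \cite{Al}. For every $N$, a system has a set of positive measure
whose return times lie in $\{N,N+1\}$.
\item[(K)] The relative Krieger theorem \cite{KW}; see also \cite{Se}. If $\mathcal G$ is an
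invariant $\sigma$-algebra of a system and $h(\theta\mid\mathcal G)<\log k$, then some partition
into $k$ sets generates together with $\mathcal G$.
\end{itemize}

\step{Step 1: gaps, necessity in (1), and bounded speeds.}
The \emph{gap} of a model at $i$ is $T_i=\min\{n\ge1:X_{i+n}=X_i\}$. Let $q^X$ be its law. By
recurrence, $\sigma(i)=i+T_i$ is almost surely a bijection of $\Znum$, and the backward gap
$i-\sigma^{-1}(i)$ also has law $q^X$. Counting each value at its last occurrence in $[n]$ gives
\begin{equation}\label{eq:gap}
\Enum R_n=\sum_{j=0}^{n-1}\Pnum(T_0>j).
\end{equation}
Hence the speed is concave and $o(n)$, and it equals $r$ if and only if $q^X=q$. In an ergodic
model $R_n$ increases to the number of values of positive probability, so the speed is
admissible. From now on $r$ is a fixed admissible sequence.

Conversely, let $T$ be a stationary process in $\Nnum$ with finite mean, such that
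$\sigma(i)=i+T_i$ is a bijection. The number $K$ of orbits of $\sigma$ equals
$\#\{i\le0:\sigma(i)>0\}$, so $\Enum K=\Enum T_0$. Labelling the orbits by $[K]$ in uniform
random order gives a model whose gap process is $T$.

Let $\kappa<\infty$ and
$\Delta=\sum_{a\ge1}aq_{\kappa-a}=\sum_{b\ge1}bq_{\kappa+b}$. Give weight $q_\kappa$ to the
block $(\kappa)$. If $\Delta>0$, give weight $q_{\kappa-a}q_{\kappa+b}/\Delta$ to the block
$$
(\underbrace{\kappa+b,\dots,\kappa+b}_{a},\underbrace{\kappa-a,\dots,\kappa-a}_{b}),
\qquad 1\le a<\kappa,\ b\ge1 .
$$
The weighted number of entries equal to $n$ is $q_n$. Let $T$ be the stationary concatenation of
independent blocks drawn in proportion to their weights. It is ergodic with marginal $q$, and
$i\mapsto i+T_i-\kappa$ permutes the positions of each block. Label the orbits and take a typical
ergodic component. This proves (1) for bounded $r$.

\step{Step 2: the upper bound.}
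Let $X$ have speed $r$, with $S(q)<\infty$. The word $(X_i\wedge m)_{i\in[n]}$ is determined by
$T_1,\dots,T_n$ and the first positions in $[n]$ of the values below $m$. These positions have
entropy at most $m\log(n+1)$, so $h(X)\le h(T)$.

We bound $h(T)$ by Radhakrishnan's random order method \cite{Ra}, weighted by the marginals as in
\cite{CK,AR}. Let $u_1,\dots,u_n$ be uniform on $[0,1]$, independent of each other and of $T$.
Reveal $T_1,\dots,T_n$ in decreasing order of the $u_i$. Let $Y_i$ be the $q$-mass of those $l$
for which $i+l$ is not an already revealed value of $\sigma$ when the turn of $i$ comes. The chain
rule and Gibbs' inequality give
$$
H(T_1,\dots,T_n)\le\sum_{i=1}^n\Enum\log\frac{Y_i}{q_{T_i}}=nS(q)+\sum_{i=1}^n\Enum\log Y_i .
$$
Given $T$ and $u_i$, a point $\sigma(j)$ with $j\in[n]\setminus\{i\}$ is still unrevealed with
probability $u_i$. Therefore
$$
\Enum(Y_i\mid T,u_i)\le q_{T_i}+u_i(1-q_{T_i})+e_i,\qquad
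e_i:=\sum_l q_l\,\mathbf 1\{\sigma^{-1}(i+l)\notin[n]\}.
$$
Since $\int_0^1\log(t+u(1-t))\,du=\psi(t)-1$, Jensen's inequality yields
$$
\Enum\log Y_i\le\Enum\psi(q_{T_0})-1+\Enum\log(1+e_i/u_i).
$$
Here $e_i\le1$, and $e_i\to0$ in probability as $\min(i,n-i)\to\infty$. So the average over $i$
of the last term tends to $0$, and (\ref{eq:upper}) follows.

\step{Step 3: models with bounded gaps.}
Call a model \emph{tame} if its gaps are bounded by a constant and its set of values is almost
surely of the form $[K]$. We require $K=\kappa$ if $\kappa<\infty$, and allow $K$ to be random
otherwise. A tame model need not be ergodic.

Let $s$ be a law on $[M]$, with mean $\kappa$ if $\kappa<\infty$. Let $\Sigma$ be the subshift
of those $t\in[M]^{\Znum}$ for which $i\mapsto i+t_i$ is a bijection, with exactly $\kappa$
orbits if $\kappa<\infty$. For a positive probability vector $w$ on $[M]$ put
$\mathcal P(w)=\lim\frac1N\log\sum w_{t_1}\cdots w_{t_N}$, where the sum runs over the words of
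length $N$ of $\Sigma$. Suppose that
\begin{equation}\label{eq:dual}
\mathcal P(w)\ge c+\sum_n s_n\log w_n\quad\hbox{for all such } w .
\end{equation}
Then some tame model has gap law $s$ and entropy at least $c$. Indeed, let $\mu$ range over the
invariant laws on $\Sigma$, with marginals $q^\mu$. The pairs $(q^\mu,y)$ with $y\le h(\mu)$
form a closed convex set. If $(s,c)$ were outside it, there would be a vector $v$ and $a\ge0$ with
$$
\sup_\mu\,[\langle v,q^\mu-s\rangle+a(h(\mu)-c)]<0 .
$$
As $h(\mu)$ is bounded, we may increase $a$ slightly and then rescale to $a=1$. After adding a
constant to $v$, the vector $w=e^v$ is a probability vector, and the variational principle
contradicts (\ref{eq:dual}). So some $\mu$ has $q^\mu=s$ and $h(\mu)\ge c$, and we label its
orbits as in Step 1.

We now prove (\ref{eq:dual}) with $c=B(s)$. Let $N>M$. If $\kappa=\infty$, take the circulant
matrices $A_{i,i+n}=w_n$ and $Q_{i,i+n}=s_n$ on $\Znum/N\Znum$. The permutations contributing to
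$\per A$ are the $N$-periodic points of $\Sigma$. Hence
\begin{equation}\label{eq:per}
\mathcal P(w)\ge\varlimsup_{N\to\infty}\frac1N\log\per A,
\end{equation}
and (G) gives the claim.

If $\kappa<\infty$, put $A_{ij}=w_{j-i}$ and $Q_{ij}=s_{j-i}$ for $i,j\in[N]$, and add $\kappa$
rows and $\kappa$ columns. An added row has $A$-entry $1$ and $Q$-entry
$\kappa^{-1}\sum_{n\ge j}s_n$ in each column $j\le M$. An added column has $A$-entry $1$ and
$Q$-entry $\kappa^{-1}\sum_{n>N-i}s_n$ in each row $i\in(N-M,N]$. All other entries vanish.
Because $s$ has mean $\kappa$, the matrix $Q$ is doubly stochastic, and (G) gives
$\log\per A\ge N(B(s)+\sum s_n\log w_n)-O(1)$.

A contributing permutation splits $[N]$ into $\kappa$ increasing paths. Their starting points
$f_1<\dots<f_\kappa$ lie in $[M]$, and their end points $e_1<\dots<e_\kappa$ lie in $(N-M,N]$.
Extend it by $a-\kappa\mapsto f_a$ and $e_a\mapsto N+a$ for $a\in[\kappa]$, and by
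$i\mapsto i+\kappa$ elsewhere. All jumps are at most $M$, so this is a point of $\Sigma$. A word
of length $N$ arises from at most $(\kappa!)^2$ permutations, and its weight is at least
$(\min w)^\kappa$ times theirs. So (\ref{eq:per}) holds again, and with it the claim.

\step{Step 4: unbounded speeds.}
Let $\kappa=\infty$. We glue the models of Step 3 together by long gaps, using the following
observation. If $s$ is a law, $\sum_{L\in C}Ls_L=\infty$ and $\delta>0$, then there is a finitely
supported family of rationals $(t_L)_{L\in C}$ with
\begin{equation}\label{eq:long}
0\le t_L\le\delta s_L,\qquad \sum_L Lt_L=1;\qquad\hbox{in particular }\sum_L t_L\le\delta .
\end{equation}

A \emph{template} is a random word $V$ whose length $|V|$, set of letters, and positions of the
last occurrences of the letters are deterministic. Let $q^V$ be the gap law of the stationary
concatenation of independent copies of $V$. We claim that for every law $s$, every $c<B(s)$ and
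every $\vep>0$ there are finitely many templates, with rational weights $\mu_V>0$ of sum $1$, such
that
\begin{equation}\label{eq:templates}
\sum_V\mu_Vq^V\le(1+\vep)s,\qquad \sum_V\mu_V\frac{H(V)}{|V|}>c .
\end{equation}
Let $s'$ be $s$ conditioned on $[M]$, with $M$ so large that $s'\le(1+\vep/2)s$ and $B(s')>c$.
Take the model that Step 3 gives for $s'$, and replace it by the Markov chain on $M$-blocks with
the same law of $(M+1)$-blocks. This keeps the gap law and does not decrease the entropy. The chain
is a finite mixture of irreducible chains. For each of them, the $N$ symbols emitted along a
bridge from a fixed state to itself form a template, since an $M$-block contains every letter in
use. As $N\to\infty$ through multiples of the period, the return probability stays away from $0$.
So $q^V$ and $H(V)/N$ converge to the gap law and the entropy of that chain. Moreover $q^V$ is
carried by the support of $s'$. This gives (\ref{eq:templates}).

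Fix $\lambda_0=0$ and rationals $\lambda_j\in(0,1)$ with $\Lambda:=\prod_{j\ge1}\lambda_j^2>0$.
We construct templates $W_1,W_2,\dots$ with $\lambda_jq^{W_j}\le q$. At stage $j\ge0$ write
$$
q=\lambda_jq^{W_j}+(1-\lambda_j)s^{(j)},
$$
with the first term absent for $j=0$. Apply (\ref{eq:templates}) to $s^{(j)}$, with some
$c_j<B(s^{(j)})$ and with $(1+\vep)\lambda_{j+1}<1$. Give the resulting \emph{new} templates the
weights $\nu_V=(1-\lambda_j)\mu_V$, and add $W_j$ to the list with weight $\lambda_j$. Then
$\sum\nu_Vq^V\le(1+\vep)q$.

Let $p$ be a common multiple of the lengths of the listed templates. In some residue class modulo
$p$ the series $\sum Lq_L$ diverges. Choose $K>p$ in this class with $q_K>0$, and let $C$ consist
of the members of the class above $K$. Take a word $U$ of $K$ distinct letters in which each
letter of $W_j$ stands as far from the end as its last occurrence in $W_j$. Rename the letters of
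the new templates so that they too have this property.

For a listed $V$ and $L\in C$, the \emph{piece} $V_L$ consists of $(L-K)/|V|$ independent copies
of $V$ followed by $U$. Every piece ends with $U$. Hence, in any concatenation of pieces, the
backward gaps in $V_L$ are as follows. In the copies of $V$ they are the same as in a
concatenation of copies of $V$ alone. In the final $U$ they equal $K$ for the letters of $V$, and
$L$ for all other letters.

Take $t$ from (\ref{eq:long}) for $q$ and $C$. Let $W_{j+1}$ be a concatenation of independent
pieces, the number of pieces $V_L$ being an even integer proportional to $\nu_Vt_L$. It is a
template, and
$$
q^{W_{j+1}}\le(1+\vep)q+K\delta q+K\delta\,\mathbf 1_{\{K\}} .
$$
The copies of $V$ occupy a fraction at least $(1-K\delta)\nu_V$ of it. Choose $\delta$ so small
that $\lambda_{j+1}q^{W_{j+1}}\le q$ and $1-K\delta\ge\lambda_{j+1}$.

Now cut and stack. Tower $j$ has height $|W_j|$. It is cut into one column for each copy of $W_j$
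in $W_{j+1}$, and spacers are added for the other positions. The measure grows by a factor at
most $(\lambda_j\lambda_{j+1})^{-1}$, so after normalization we get an ergodic rank-one system.
Almost every orbit is divided into slots, each reserved for the word $U$ or for a new template of
some stage. Fill the slots independently. The resulting model $X$ is a factor of the product of
the rank-one system with a Bernoulli shift, so it is ergodic.

The symbols along tower $j$ have the law of $W_j$. The measure of this tower tends to $1$ and its
height to $\infty$. Hence $q^X_n=\lim_jq^{W_j}_n\le q_n$ for all $n$, which forces $q^X=q$. This
completes (1).

The slots of a new template $V$ of stage $j$ cover a set of density at least
$\Lambda(1-\lambda_j)\mu_V$, and the new templates of one stage use finitely many letters.
Conditioning on the rank-one system therefore gives
$$
h(X)\ge\Lambda(1-\lambda_j)c_j\quad\hbox{for every } j\ge0 .
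$$
The case $j=0$, with $\Lambda\to1$ and $c_0\to B(q)$, proves (\ref{eq:lower}) for unbounded $r$;
its second inequality comes from $(1-t)\log(1-t)\ge-t$. If $S(q)=\infty$, then $\kappa=\infty$
and every $B(s^{(j)})$ is infinite. The choice $c_j=j/(1-\lambda_j)$ then gives $h(X)=\infty$.
Together with (\ref{eq:upper}) this proves the last assertion of (2).

\step{Step 5: approximating $h^*$ by tame models.}
From now on $r$ is strictly concave, so $\kappa\ge2$. Call a law \emph{full} if it charges every
point of $\Nnum$ and has mean $\kappa$. For a full law $s$ put
$$
\Phi(s):=\lim_{\delta\downarrow0}\ \sup\{h(Z): Z\hbox{ tame},\ q^Z\le(1+\delta)s\}.
$$
We need three facts.
\begin{itemize}
\item[(a)] $\Phi(s)\ge B(s)$.
\item[(b)] If $s\ge(1-\gamma)q$ with $0<\gamma<1/2$, then $\Phi(s)\ge(1-2\gamma)\Phi(q)$.
\item[(c)] $\Phi(q)\ge h^*(r)$.
\end{itemize}

For (a), restrict $s$ to $[M]$. If $\kappa<\infty$, also subtract
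$\sum_{n>M}(n-\kappa)s_n/(\kappa-1)$ from $s_1$, which restores the mean. Normalize, apply Step 3
and let $M\to\infty$. For (b), write $s=(1-2\gamma)q+2\gamma s'$. The law $s'$ is full, and we mix
tame approximants of $q$ with those of $s'$.

For (c), let $X$ be ergodic with speed $r$. By (a) we may assume $S(q)<\infty$. First let
$\kappa<\infty$, and name the values of $X$ by $[\kappa]$. Given $\vep>0$, choose $M$ so that,
with probability at least $1-\vep$, both the first $M$ and the last $M$ symbols of
$X_1\cdots X_N$ contain all the letters. Concatenate independent copies of this word conditioned
on that event, with a uniform phase. We get a tame model $Z$ with
$$
q^Z\le\frac{q}{1-\vep}+\frac{\kappa}{N}\mathbf 1_{[2M]},\qquad
h(Z)\ge h(X)-\vep\log\kappa-\frac{\log2}{N}.
$$
Let $N\to\infty$ and then $\vep\to0$.

For $\kappa=\infty$ we use a weighted form of an argument of Csikv\'ari \cite{Cs}. Let
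$\vep=\sum_{n>M}q_n$, and let $s$ be $q$ conditioned on $[M]$. With $w$ and the circulant $A$ as
in Step 3, consider the bipartite graph with edge weights $A$. For $x>0$ give each matching
$\mathsf m$, perfect or not, the weight $x^{N-|\mathsf m|}\prod_{e\in\mathsf m}A_e$. Let $\Xi(x)$
be the total weight, so that $\Xi(0+)=\per A$. Under the normalized weights all vertices are
unmatched with the same probability $\rho(x)=x\,\Xi'(x)/(N\Xi(x))$.

Two vertices $u,v$ on opposite sides are both unmatched with probability at least $\rho^2$. To see
this, let $\mathsf m$ miss $u$ and $\mathsf m'$ miss $v$. The component of $v$ in
$\mathsf m\triangle\mathsf m'$ is a path, possibly trivial, which enters the side of $u$ only by
edges of $\mathsf m$. So it avoids $u$. Exchanging the two matchings along it is a
weight-preserving injection into the pairs whose first member misses both $u$ and $v$.

Consequently the edge $uv$ is present with probability at least $A_{uv}\rho^2/x$. Summing over $v$
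gives $\rho(x)\le\sqrt x$, and integrating gives $\log\per A\ge\log\Xi(x)-2N\sqrt x$.

Put $T_i'=T_i\mathbf 1\{T_i\le M\}$. Gibbs' inequality for the random matching
$\{(i,i+T_i): i\in[N-M],\ T_i\le M\}$ shows that
$$
\varliminf_{N\to\infty}\frac1N\log\Xi(x)\ge h(T')+\sum_{n\le M}q_n\log w_n+\vep\log x .
$$
Take $x=\vep^2$, and note that $q_n\log w_n\ge s_n\log w_n$. By (\ref{eq:per}), condition
(\ref{eq:dual}) holds with $c=h(T')+2\vep\log\vep-2\vep$. As $M\to\infty$ this tends to
$h(T)\ge h(X)$, which proves (c).

\step{Step 6: codebooks.}
Call a word over $[K]$ \emph{$(K,M)$-regular} if its length is at least $M$ and any $M$
consecutive symbols contain all $K$ letters. Let $g(W)$ be the vector that counts the gaps of each
length inside a word $W$. In this step and the next, $K=\kappa$ if $\kappa<\infty$, and otherwise
$K$ is any sufficiently large integer. Let $s$ be full and $\vep>0$.
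\begin{itemize}
\item[(d)] Given $M_0$ and then $K$, there is an $M$ with the following property for all large
$n$. By writing fixed letters on a fixed set of at most $\vep n$ positions, one turns every word
$W$ of length $n$ of a tame model with gaps at most $M_0$ into a $(K,M)$-regular word $W'$ with
$g(W')\le g(W)+\vep ns$.
\item[(e)] Given $0<c<\Phi(s)$ and then $K$, there is an $M$ such that, for all large $n$, at
least $e^{cn}$ words $W$ of length $n$ are $(K,M)$-regular and satisfy $g(W)\le(1+\vep)ns$.
\end{itemize}

For $\kappa<\infty$, (d) needs no writing. For $\kappa=\infty$, let $K\ge M_0$ and take $t$ from
(\ref{eq:long}) with $C=(K+M_0,\infty)$. Choose a periodic set of integers in which spacings equal
to $L$ occur with density $t_L$. Starting at each of its points write $12\cdots K$, provided this
fits inside $W$. The result is $(K,M)$-regular for $M=K+\max\{L:t_L>0\}$.

At most $(K\delta+o(1))n$ positions are overwritten. The letters absent from $W$ have gaps only of
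lengths $L$ with $t_L>0$, and at most $(Kt_L+o(1))n$ of each. Any other gap of $W'$ is either a
gap of $W$ or has an end in a written block. There are at most $(2K\delta+o(1))n$ gaps of the last
kind, and their lengths are at most $K+M_0$. Since $s$ is positive on $[K+M_0]$, a small $\delta$
gives (d).

For (e), take a tame $Z$ with $h(Z)>c$ and $q^Z\le(1+\vep/4)s$. Apply (d), with a much smaller
error, to $Z_1\cdots Z_l$. For large $l$ this gives a random $(K,M_1)$-regular word $V$ with
$H(V)>cl$ and $\Enum g(V)\le(1+\vep/2)ls$, where $M_1$ does not depend on $l$. A concatenation of
independent copies of $V$ is $(K,2M_1)$-regular. Each junction adds $K$ gaps of length at most
$2M_1$, so fix $l$ with $K\mathbf 1_{[2M_1]}\le\vep ls/4$. Now apply the law of large numbers to
the gap counts and to the logarithms of the probabilities of the copies. The typical initial
segments of length $n$ are the words required in (e).

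\step{Step 7: recoding.}
Fix a system $\theta$. Let $0<\eta\le1$ and
$$
q=(1-\eta)q^X+\eta s,
$$
where $s$ is full and $X$ is a tame model over $\theta$ with $K_0$ letters. For $\eta=1$ there is
no $X$, and all references to it are to be dropped. Assume one of the following.
\begin{itemize}
\item[(A)] $h(\theta)<\Phi(s)$ and $X$ is a generator.
\item[(B)] $\Phi(s)=\infty$.
\end{itemize}
We claim that for every $\delta>0$, $m\in\Nnum$ and finite partition $\xi$ there is a tame model
$X'$ over $\theta$ with
\begin{equation}\label{eq:recode}
q^{X'}\le(1+\delta)q,\qquad \Pnum(X'_i\ne X_i\hbox{ for some }|i|\le m)\le2\eta,
\end{equation}
such that $X'$ is a generator in case (A), and $\xi$ is $X'$-measurable in case (B).

In case (A) choose $c$ with $h(\theta)<c<\Phi(s)$, and $l$ with $H_l:=H(X_1,\dots,X_l)<cl$. In
case (B) choose $c>\eta^{-1}\log|\xi|$. Take $\vep>0$ with $3\vep\le\delta$ and
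$(2m+1)\vep<\eta$, and in case (A) also with $\eta H_l/l+\vep\log K_0<\eta c$. Choose $K\ge2$ and
$M$ that serve both in (e), for $s$ and $c$, and in (d), for the law $q$ and the words of $X$.

Let $N$ be large and $n=\lceil\eta N\rceil$. By (T) there is a tower over a set $D$ whose columns
have heights $N+2M+2$ and $N+2M+3$. Define $X'$ along a column as follows.
\begin{itemize}
\item The first $n$ levels carry a \emph{codeword} from (e), to be chosen below.
\item The next $N-n$ levels, called \emph{old}, carry the symbols of $X$, modified by (d).
\item The remaining levels carry the \emph{marker} $2\,1^{2M}\,2$ or $2\,1^{2M+1}\,2$.
\end{itemize}
Outside the markers every run of $1$'s is shorter than $2M$, so $D$ is $X'$-measurable. All gaps of
$X'$ are at most $4M+3$, so $X'$ is tame.

The union $G$ of the old levels satisfies $\Pnum(G)\to1-\eta$ and
$\Pnum(G\triangle\theta G)\to0$ as $N\to\infty$. This gives the second inequality in
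(\ref{eq:recode}), because the overwritten old levels have measure at most $\vep$. By the mean
ergodic theorem it also shows that $G$ is asymptotically independent of every fixed event. In
particular the gaps $T$ of $X$ satisfy $\Pnum(G\cap\{T_0=i\})\to(1-\eta)q^X_i$. A column has only
boundedly many gaps that lie neither inside its codeword nor inside its old part. Hence, uniformly
in the choice of codewords,
$$
q^{X'}\le(1+\vep)\eta s+(1-\eta)q^X+\vep q+o(1)\mathbf 1_{[4M+3]}\le(1+3\vep)q
$$
for large $N$. This proves (\ref{eq:recode}).

In case (B) we have $|\xi|^{N+2M+3}\le e^{cn}$ for large $N$. So the codeword can record the
$\xi$-name of length $N+2M+3$ of the base point, and then $\xi$ is $X'$-measurable.

In case (A) let $\mathcal G$ be the invariant $\sigma$-algebra generated by $D$ and by the values
of $X_0$ on the old levels that are not overwritten. It is $X'$-measurable and does not depend on
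the codewords. We check that
\begin{equation}\label{eq:relative}
\varlimsup_{N\to\infty}h(\theta\mid\mathcal G)<\eta c .
\end{equation}
For $\eta=1$ this follows from $h(\theta)<c$. Otherwise let $J\in\mathcal G$ be the event that
$\theta^i\omega\notin G$ for some $i\in[l]$. Then $\Pnum(J)\to\eta$, and the law of
$X_1,\dots,X_l$ given $J$ tends to the unconditional law. Off $J$, only the overwritten symbols are
unknown given $\mathcal G$. Since $X$ is a generator,
$$
h(\theta\mid\mathcal G)\le\frac1lH(X_1,\dots,X_l\mid\mathcal G)
\le\frac{\eta H_l}{l}+\vep\log K_0+o(1),
$$
which is (\ref{eq:relative}).

Apply Abramov's formula to $\theta$ and to its factor $\mathcal G$. The map induced on $D$ has
entropy $h(\theta\mid\mathcal G)/\Pnum(D)$ relative to $\mathcal G|_D$, and this is less than $cn$
for large $N$. By (K), some partition of $D$ indexed by the codewords generates the induced system
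together with $\mathcal G|_D$. Give each column the codeword of its base point. Then $X'$
determines the tower, $\mathcal G$ and this partition, so it is a generator.

\step{Step 8: passing to the limit.}
Suppose that $h(\theta)<\Phi(q)$, and fix $\gamma\in(0,1/2)$ with
$h(\theta)<(1-2\gamma)\Phi(q)$; we then use case (A) throughout. Alternatively suppose that
$S(q)=\infty$, so that $\Phi(q)=\infty$ by (a); we then take $\gamma=1/4$ and use case (B). Let
$\xi_1,\xi_2,\dots$ be refining finite partitions that generate the $\sigma$-algebra.

We construct tame models $X^j$ over $\theta$ with $q^{X^j}\le(1+\gamma2^{-j})q$, such that $\xi_j$
is $X^j$-measurable and, in case (A), $X^j$ is a generator. Step 7 with $\eta=1$ and $s=q$ gives
$X^1$. Given $X^j$, put $\eta=2^{-j}$. Then
$$
s:=\frac{q-(1-\eta)q^{X^j}}{\eta}\ge(1-\gamma)q
$$
is a full law, because $q^{X^j}$ has finite mean, equal to $\kappa$ if $\kappa<\infty$. By (b),
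Step 7 applies. Choose $m_j\ge m_{j-1}$ so that $\xi_j$ can be read from $(X^j_i)_{|i|\le m_j}$
with error probability at most $2^{-j}$. Step 7 with $m_j$, $\xi_{j+1}$ and
$\delta=\gamma2^{-j-1}$ gives $X^{j+1}$.

By (\ref{eq:recode}) and the Borel--Cantelli lemma, each $X^j_i$ is almost surely eventually
constant in $j$. The limit $X$ is a model over $\theta$ with $q^X_n=\lim_jq^{X^j}_n\le q_n$, so
$q^X=q$. The partition $\xi_j$ can be read from $X$ with error probability at most
$2^{-j}+\sum_{i\ge j}2^{1-i}=5\cdot2^{-j}$. Hence $X$ is a generator with speed $r$.

In view of (c), this proves (3). Applied to Bernoulli shifts of entropy below $\Phi(q)$, it also
gives $h^*(r)\ge\Phi(q)\ge B(q)$. This is (\ref{eq:lower}) for strictly concave $r$.
\qed

\begin{rem}
\noindent (1) The second half of (\ref{eq:iid}) holds in the mean for all ergodic models. In fact
$h(X)=\infty$ implies $\sum_n\Enum R_n/n^2=\infty$. The first half has no such extension with
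$h(X)$ in place of $S(\pi)$. We have $h^*(r)>0$ for every strictly concave admissible $r$, so each
such $r$ is the speed of a generator of any irrational rotation.

\smallskip\noindent
(2) Fast growth alone does not leave room for large entropy. For every unbounded admissible $r$
and every $\vep>0$ there is an admissible $r'$ with $r'_n/r_n\to1$ and $h^*(r')<\vep$.

\smallskip\noindent
(3) In part (3) of the theorem, strict concavity cannot be omitted, and $h(\theta)<h^*(r)$ cannot
be replaced by $h(\theta)\le h^*(r)$. We have not determined whether (\ref{eq:lower}) holds for
all bounded speeds that are not strictly concave.
\end{rem}

For part (1) of the remark, (\ref{eq:gap}) shows that $\sum r_n/n^2<\infty$ is equivalent to
$\sum q_n\log n<\infty$. This implies $S(q)<\infty$, by comparison of $q$ with the law
proportional to $n^{-2}$. Next, $B(q)=\sum\beta(q_n)$ with $\beta(t)=-t\log t+(1-t)\log(1-t)$.
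The function $\beta$ is strictly concave on $[0,1/2]$ and vanishes at both ends, so it is positive
and strictly subadditive inside this interval. Also $\beta(1-t)=-\beta(t)$. Hence $B(q)>0$
whenever all $q_n$ are positive.

For part (2), let $T$ have law $q$, and put
$$
a_j=\min\{n\ge1:\Pnum(T>n)\le e^{-\sqrt j}\},\qquad J=\min\{j\ge1:T\le a_j\}.
$$
Let $T'=a_J$ if $J>j_0$ and $T'=1$ otherwise, and put $r'_n=\Enum(T'\wedge n)$. Since
$\Pnum(J>j)\le e^{-\sqrt j}$, we have $H(J)<\infty$, and so $h^*(r')\le H(T')<\vep$ for large
$j_0$. If $j\ge j_0$ and $a_j\le n<a_{j+1}$, then both $\Pnum(T>n)$ and $\Pnum(T'>n)$ lie between
$e^{-\sqrt{j+1}}$ and $e^{-\sqrt j}$. Their ratio tends to $1$, and hence so does $r'_n/r_n$.

For part (3), let $q$ be carried by the even numbers, with $S(q)=\infty$. In a model with this gap
law each value occurs at times of one parity only. The square of the shift is then not ergodic, so
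no mixing system has a generator with this speed. Finally, let $r$ be the speed of independent
uniform samples from $k\ge2$ values. An ergodic model with speed $r$ has exactly $k$ values. Thus
$h^*(r)=\log k$, and among the systems of entropy $\log k$ only the Bernoulli shift has a
generator with speed $r$.

\end{document}
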